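# A SHORT PROOF OF THE CONSISTENCY OF A RECURSIVE KERNEL DENSITY ESTIMATOR FOR MARKOV PROCESSES UNDER THE $G_2$-CONDITION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Deheuvels estimator; Markov process; $G_2$-condition; strong consistency; monotone interpolation.

**Abstract**

We give a short proof of the theorem of Mishra and Prakasa Rao (1995) on the pointwise and $L_1$ strong consistency of Deheuvels' recursive density estimator. As in their theorem, the data form a stationary Markov process with a marginal density and satisfy Rosenblatt's $G_2$-condition, and the kernel is a bounded density with an integrable radial majorant. The bandwidths need only tend to zero and have a divergent sum.

## 1. INTRODUCTION

A recursive density estimator can be updated with each new observation without returning to the earlier ones. Deheuvels (1974) introduced the estimator studied here. For independent data, Devroye and Gyorfi (1985) showed that its weak and strong consistency, pointwise and in $L_1$, are all equivalent to one condition on the bandwidths $h_i$.

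For Markov data, Rosenblatt (1970) introduced the $G_2$-condition, and Nguyen (1979) used it for recursive estimation in continuous time. Recursive estimators under mixing assumptions were studied by Masry and Gyorfi (1987), Tran (1989) and Gyorfi and Masry (1990), the last through Hilbert space valued mixingales. I have not compared the hypotheses of these papers with ours in detail, and claim no priority for the wider range of bandwidths allowed below.

The closest work is Mishra and Prakasa Rao (1995). They obtained the Devroye–Gyorfi equivalence under the $G_2$-condition when $h_n\downarrow0$ and $\sum_{i\le n}h_i\simeq n^r$ with $3/4<r<1$. Their proof truncates the estimator, splits the error into three terms, and bounds the centred sums both at the times $d^2$ and between those times. It quotes a lemma on powers of the kernel and a theorem of Glick (1974), and ends with a sketch of a Fourier argument for the converse. I know of no later simplification.

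Our aim is to prove their theorem with less. Three observations make this possible.

1. Their bandwidth hypothesis already implies one of the five equivalent statements. It is therefore enough to prove consistency, and no converse is needed.
2. The numerator of the estimator is nondecreasing in $n$. Convergence along a subsequence thus gives convergence of the whole sequence, with no oscillation estimate or maximal inequality.
3. The variance is easy to bound after integration in $x$. One such bound yields both pointwise and $L_1$ convergence.

The tools are classical. Interpolation by monotonicity is the device of Etemadi (1981, 1983), and Korchevsky (2014) gives a general strong law of this kind. Lemma 3.1 is the usual covariance estimate under Rosenblatt's condition. Lemma 3.2 is the standard theorem on approximate identities (Stein (1970), Chapter III). The last step is the argument of Scheffé (1947). The contribution here is their combination into a short proof. All of them are proved below, using only basic integration theory and Lebesgue's differentiation theorem.

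## 2. PRELIMINARIES

Let $\{X_n,n\ge1\}$ be a real, strictly stationary Markov process whose marginal law has a density $f$. For bounded measurable $u$, write
$$\|u\|^2=Eu^2(X_1),\qquad (H_lu)(x)=E[u(X_{l+1})\mid X_1=x],\quad l\ge0,$$
and let $|H_l|_2$ be the supremum of $\|H_lu\|$ over those $u$ with $Eu(X_1)=0$ and $\|u\|\le1$.

**Definition 2.1.** For an integer $m\ge1$ and $0<\alpha<1$, the condition $G_2(m,\alpha)$ means that $|H_m|_2\le\alpha$.

Each $H_l$ preserves means, and $|H_l|_2\le1$ by Jensen's inequality. The Markov property gives $H_{j+l}=H_jH_l$. Hence $G_2(m,\alpha)$ implies
$$|H_l|_2\le\alpha^{\lfloor l/m\rfloor},\qquad l\ge0.\tag{2.1}$$

Given a Borel probability density $K$ and bandwidths $h_i>0$, Deheuvels' estimator is
$$f_n(x)=\frac1{g_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_i}\Big),\qquad g_n=\sum_{i=1}^nh_i .$$
It is jointly measurable in $x$ and the sample point $\omega$, and it is a probability density in $x$ for every $\omega$. Since $f$ is also a density,
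$$\int|f_n-f|\,dx=2\int(f-f_n)^+dx,\qquad 0\le(f-f_n)^+\le f.\tag{2.2}$$

## 3. MAIN RESULT

Below, "all $f$" means for every process satisfying the hypotheses, and "some $f$" means for at least one such process.

**Theorem 3.1 :** Let $\{X_n\}$ be a strictly stationary Markov process with marginal density $f$, satisfying $G_2(m,\alpha)$. Let $K$ be a density bounded by $M$, with
$$\int_0^\infty\gamma(u)\,du<\infty,\qquad\text{where }\gamma(u)=\sup_{|x|\ge u}K(x).$$
If $h_n\to0$ and $g_n\to\infty$, then the following statements all hold, and in particular are equivalent:

(A) $f_n(x)\to f(x)$ almost surely, for almost all $x$ and all $f$;

(B) $f_n(x)\to f(x)$ in probability, for almost all $x$ and some $f$;

(C) $w_n(\varepsilon):=g_n^{-1}\sum_{i\le n}h_iI(h_i>\varepsilon)\to0$ for every $\varepsilon>0$;

(D) $\int|f_n-f|\,dx\to0$ almost surely, for all $f$;

(E) $\int|f_n-f|\,dx\to0$ in probability, for some $f$.

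Theorem 3.1 of Mishra and Prakasa Rao (1995) is the special case $h_n\downarrow0$, $g_n\simeq n^r$, $3/4<r<1$. The proof uses one lemma for the variance and one for the bias.

**Lemma 3.1 :** Under $G_2(m,\alpha)$, for bounded measurable $u_1,\dots,u_n$,
$$\operatorname{var}\sum_{i=1}^nu_i(X_i)\le c\sum_{i=1}^n\|u_i\|^2,\qquad c=\frac{2m}{1-\alpha}.$$

**Proof :** Centring does not increase $\|u_i\|$, so assume $Eu_i(X_1)=0$. For $i\le j$, the Cauchy–Schwarz inequality and (2.1) give
$$E[u_i(X_i)u_j(X_j)]=E[u_i(X_1)(H_{j-i}u_j)(X_1)]\le\alpha^{\lfloor|i-j|/m\rfloor}\,\frac{\|u_i\|^2+\|u_j\|^2}{2}.$$
Sum over all pairs $(i,j)$, using $\sum_{l\in\mathbb Z}\alpha^{\lfloor|l|/m\rfloor}\le c$. ∎

**Lemma 3.2 :** Let $K$ be as in Theorem 3.1. For almost all $x$, the function
$$b_x(h)=\frac1hEK\Big(\frac{x-X_1}h\Big)-f(x)=\int K(u)\,[f(x-hu)-f(x)]\,du$$
is bounded on $(0,\infty)$ and tends to zero as $h\to0$.

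**Proof :** Put $D(s)=s^{-1}\int_{-s}^s|f(x-y)-f(x)|\,dy$ for $s>0$, and $D(0)=0$. Lebesgue's differentiation theorem states that, for almost all $x$, $D(s)\to0$ as $s\to0$. For such $x$ the function $D$ is bounded, because also $D(s)\le s^{-1}+2f(x)$.

For $t>0$, the set $\{u:\gamma(|u|)>t\}$ is, up to its endpoints, an interval $(-\rho(t),\rho(t))$, and $\int_0^\infty\rho=\int_0^\infty\gamma<\infty$. Since $K(u)\le\gamma(|u|)=\int_0^\infty I(\gamma(|u|)>t)\,dt$,
$$|b_x(h)|\le\int_0^\infty\!\!\int_{-\rho(t)}^{\rho(t)}|f(x-hu)-f(x)|\,du\,dt=\int_0^\infty\rho(t)\,D(h\rho(t))\,dt.$$
The right side is bounded in $h$, and it tends to zero as $h\to0$ by dominated convergence. ∎

**Proof of Theorem 3.1 :** Statement (C) holds because only finitely many $h_i$ exceed $\varepsilon$, while $g_n\to\infty$. As (A) implies (B) and (D) implies (E), it remains to prove (A) and (D).

For almost all $x$ we have $b_x(h_i)\to0$ by Lemma 3.2. Since $g_n\to\infty$, the weighted averages of this sequence also tend to zero:
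$$Ef_n(x)-f(x)=\frac1{g_n}\sum_{i=1}^nh_i\,b_x(h_i)\to0.\tag{3.1}$$
By Lemma 3.1 and the bound $K^2\le MK$,
$$\int\operatorname{var}f_n(x)\,dx\le\frac{cM}{g_n^2}\sum_{i=1}^nE\int K\Big(\frac{x-X_i}{h_i}\Big)dx=\frac{cM}{g_n}.$$

Let $n_k$ be the first $n$ with $g_n\ge k^2$. The bandwidths are bounded, so
$$g_{n_k}/k^2\to1.\tag{3.2}$$
Moreover,
$$E\int\sum_{k\ge1}\big(f_{n_k}(x)-Ef_{n_k}(x)\big)^2dx\le cM\sum_{k\ge1}k^{-2}<\infty.$$
The series under the integral is therefore finite for almost every pair $(\omega,x)$. Together with (3.1), this gives $f_{n_k}(x)\to f(x)$ for almost every pair.

Because $K\ge0$, both $g_nf_n(x)$ and $g_n$ are nondecreasing in $n$. Hence, for $n_k\le n\le n_{k+1}$,
$$\frac{g_{n_k}}{g_{n_{k+1}}}\,f_{n_k}(x)\le f_n(x)\le\frac{g_{n_{k+1}}}{g_{n_k}}\,f_{n_{k+1}}(x).$$
Both ratios tend to one by (3.2). Thus $f_n(x)\to f(x)$ for almost every pair $(\omega,x)$.

Now apply Fubini's theorem in both orders. Fixing $x$ first gives (A). Fixing $\omega$ first shows that, almost surely, $f_n\to f$ almost everywhere, and (D) follows from (2.2) by dominated convergence. ∎

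This completes the proof of the theorem of Mishra and Prakasa Rao. Their bandwidth hypothesis makes (C) automatic, so we add a supplement showing that the equivalence persists when (C) is a real restriction. The Fourier argument in it is that of Devroye and Gyorfi (1985), p. 198.

**Theorem 3.2 :** Let the process and the kernel be as in Theorem 3.1. Then (A)–(E) are equivalent for every sequence of positive bandwidths.

**Proof :** Assume (C). Taking $\varepsilon<h_1$ shows that $g_n\to\infty$. For every $\varepsilon>0$,
$$|Ef_n(x)-f(x)|\le\sup_{h\le\varepsilon}|b_x(h)|+w_n(\varepsilon)\sup_{h>0}|b_x(h)|,\qquad\frac{h_n}{g_n}\le\frac{\varepsilon}{g_n}+w_n(\varepsilon).$$
The first inequality and Lemma 3.2 give (3.1). The second gives $h_n/g_n\to0$, and hence (3.2), since $g_{n_k}-h_{n_k}<k^2\le g_{n_k}$. The proof of (A) and (D) above used nothing else about the bandwidths. So (A) and (D) hold, and with them (B) and (E).

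Conversely, assume (B) or (E). By (2.2) and dominated convergence, in either case
$$\int|Ef_n-f|\,dx\le E\int|f_n-f|\,dx=2\int E(f-f_n)^+dx\to0.$$
Let $\varphi$ and $\psi$ be the characteristic functions of $f$ and $K$. That of $Ef_n$ is $\varphi(t)g_n^{-1}\sum_{i\le n}h_i\psi(h_it)$, and it must converge to $\varphi(t)$. Fix $t>0$ with $\varphi(t)\ne0$. Then
$$\frac1{g_n}\sum_{i=1}^nh_i\,q(h_it)\to0,\qquad\text{where }q(s)=1-\operatorname{Re}\psi(s)=\int(1-\cos su)K(u)\,du.$$
The function $q$ is continuous and positive on $(0,\infty)$, and it tends to one at infinity by the Riemann–Lebesgue lemma. Given $\varepsilon>0$, it is therefore at least some $\delta>0$ on $[\varepsilon t,\infty)$. The last average is then at least $\delta w_n(\varepsilon)$, which proves (C). ∎
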